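\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\init}{\operatorname{in}}

\title{Moving Quadrics in Genetic Linkage Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affected sib-pair model for a disease with $k$ unlinked loci is an
algebraic variety that depends on $3^k$ penetrances. For general penetrances,
Hallgr\'{\i}msd\'ottir and Sturmfels cut it out in degree $32$ when $k=2$, and
indicated an extension to all $k$ in degree $k!\,4^k$. We prove that, for
general penetrances, the least degree in which the variety is
set-theoretically defined is exactly $2^{k+1}$. For two loci this is $8$. The
equations are the maximal minors of a matrix of quadrics with $2^k$ rows, and
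they work whenever $5^k$ explicit linear forms in the penetrances are nonzero.
Some hypothesis is needed, since for special penetrances the projective
variety can require equations of degree superexponential in $k$. For arbitrary
nonzero penetrances we compute the degree of the variety times the degree of
its parametrization.
\end{abstract}

\section{Introduction}

Two siblings with the same inherited disease tend to have received the same
parental chromosome segments near the genes that cause it. At any locus they
share $0$, $1$ or $2$ alleles \emph{identical by descent} (IBD), and linkage
analysis searches for loci where affected pairs share more than chance
predicts. When $k$ genes act together, one studies the joint distribution of
the sharing at all $k$ loci.

Hallgr\'{\i}msd\'ottir and Sturmfels \cite{HS} treated this distribution as an
object of algebraic statistics, and we keep their terminology. The
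\emph{coordinates} $z_i$, for $i\in\{0,1,2\}^k$, are the sharing
probabilities. The \emph{parameters} $p_1,\dots,p_k$ are the frequencies of
the disease alleles. The \emph{characteristics}, or penetrances, form a
$3\times\cdots\times3$ table $f$ that lists the risk of each genotype. For
fixed $f$, the Zariski closure of the model is a projective variety
$M_f\subset\PP^{3^k-1}$. The forms that vanish on it are its
\emph{invariants}.

The main theorem of \cite[\S5]{HS} says that, for $k=2$ and almost all $f$,
the surface $M_f$ has degree $32$ and is cut out by invariants of degree $32$.
These come from the Chow form, and the same construction for $k$ loci gives
degree $k!\,4^k$. We know of no later improvement. Our main result,
Theorem~\ref{main}, determines the optimal degree for every $k$: \emph{for
general $f$, the variety $M_f$ is the zero set of invariants of degree
$2^{k+1}$, and it is not the zero set of invariants of lower degree.} Thus the
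degrees $32$, $384$, $6144$ for $k=2,3,4$ become $8$, $16$, $32$. The
conditions that we impose on $f$ are explicit.

Our equations are built from \emph{moving quadrics}. This method is due to
Sederberg and Chen \cite{SC}. Its validity has been established, under
suitable hypotheses, for surfaces in $\PP^3$ \cite{CGZ,BC} and for curves
\cite{BLY}. Applied to a general projection of the two-locus surface to
$\PP^3$, it can only return degree $32$ again. The new ingredient is the
behavior of $M_f$ at the null hypothesis of no linkage. For general $f$, the
model has $2^k$ branches at that point, each approximated by a toric variety
defined by quadrics. This yields both the upper and the lower bound.

In Section~2 we write the model in suitable coordinates. Section~3 treats one
locus in closed form. In Section~4 we construct the matrix of quadrics for $k$
loci, and in Section~5 we prove the main theorem. Section~6 concerns special
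characteristics. It contains a degree formula for all $f\neq0$, and models
that need invariants of degree at least $k^{(1/4+o(1))k}$. Examples and
statistical remarks are collected in Section~7.

\section{Derivation of the $k$-Locus Model}

As in \cite{HS}, the loci are independent and in Hardy--Weinberg equilibrium,
and the siblings are affected independently given their genotypes. Up to a
common factor, $z_i$ is $16^k$ times the probability that the sharing is $i$
and both siblings are affected. Put $q_j=1-p_j$ and $\sigma_j=p_jq_j$. For a
vector $g=(g_0,g_1,g_2)$ at one locus, define
\begin{align*}
D_0g&=q^2g_0+2pq\,g_1+p^2g_2,\\
D_1g&=q(g_1-g_0)+p(g_2-g_1),\\
D_2g&=g_0-2g_1+g_2 .
\end{align*}
So $2D_1g$ and $2D_2g$ are the first and second derivatives of $D_0g$ with
respect to $p$. For $\alpha\in\{0,1,2\}^k$ set
\[
K_\alpha=(D_{\alpha_1}\otimes\cdots\otimes D_{\alpha_k})f,
\qquad \eta_\alpha=\sigma^\alpha K_\alpha^2 ,
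\]
where the $j$th factor uses $(p_j,q_j)$. The polynomial $K=K_0$ is the
prevalence of the disease. The other $\eta_\alpha$ are, up to constants, the
classical variance components. The following statement goes back to Kempthorne
\cite{Ke} and James \cite{Ja}; see \cite{Co} for two-locus sib pairs.

\begin{prop}\label{coords}
We have $z=T^{\otimes k}\eta$, where
$T=4\left(\begin{smallmatrix}1&0&0\\2&2&0\\1&2&1\end{smallmatrix}\right)$.
\end{prop}

\begin{proof}
Consider one locus. Let $X,X'\in\{0,1\}$ indicate whether the two alleles of
an individual are disease alleles. Then
\[
g_{X+X'}=D_0g+D_1g\cdot\bigl((X-p)+(X'-p)\bigr)+D_2g\cdot(X-p)(X'-p).
\]
Given sharing $i$, the siblings have $i$ of these variables in common.
Distinct variables are independent, with mean $p$ and variance $\sigma$. If
$g$ is evaluated on one sibling and $g'$ on the other, the conditional
expectation of the product is therefore
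$\sum_a\binom ia\sigma^a\,D_ag\,D_ag'$. Multiply by $16\Pr(i)=4,8,4$. The
result extends to $k$ loci by bilinearity and independence.
\end{proof}

From now on we use the coordinates $y=(T^{\otimes k})^{-1}z$, and $f$ may be
any nonzero complex table. Each $\eta_\alpha$ is a quartic form in each pair
$(p_j,q_j)$. These forms define a rational map
\[
\phi_f:(\PP^1)^k\dashrightarrow\PP^{3^k-1}.
\]
The variety $M_f$ is the closure of its image, and $I_f\subset
S=\CC[y_\alpha]$ denotes its ideal. The null hypothesis is the point where
only $y_0$ is nonzero.

The values $K_\alpha(b)$ at the \emph{corners} $p=b\in\{0,1\}^k$ are called
the \emph{contrasts} of $f$. There are $5^k$ of them. They are obtained by
applying, along each axis of the table, one of the five linear forms
\begin{equation}\label{five}
g_0,\quad g_2,\quad g_1-g_0,\quad g_2-g_1,\quad g_0-2g_1+g_2 .
\end{equation}
We call $f$ \emph{regular} if no contrast is zero. Let
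$\epsilon=(1,0,\dots,0)$. We call $f$ \emph{separating} if it is regular and
the $2^k$ numbers
\[
\kappa_b=\bigl(K_0(b)\,K_{2\epsilon}(b)\big/K_\epsilon(b)^2\bigr)^2,
\qquad b\in\{0,1\}^k,
\]
are distinct.

A general $f$ is separating. Indeed, $\kappa_b$ is a nonconstant function of
the three entries $g_i=f_{i,2b_2,\dots,2b_k}$. Different choices of
$(b_2,\dots,b_k)$ involve disjoint entries, and changing $b_1$ moves the pole
from $g_1=g_0$ to $g_1=g_2$. So the $\kappa_b$ are distinct rational functions
of $f$.

\section{Quartics in the Plane}

Let $k=1$ and let $f$ be regular. Abbreviate $a_0=f_1-f_0$, $a_1=f_2-f_1$,
$\delta=a_1-a_0$ and $\lambda=f_1^2-f_0f_2$, and put
\[
E=\frac1\delta\begin{pmatrix}
(\delta y_1-2a_0y_2)/a_0^2&(a_0+a_1)y_2/a_1^2\\[2pt]
-(a_0+a_1)y_2/a_0^2&(\delta y_1+2a_1y_2)/a_1^2
\end{pmatrix}.
\]

\begin{prop}\label{one}
The matrix $Q=y_0y_2\,\mathrm{Id}-(y_1\,\mathrm{Id}-\lambda E)^2$ satisfies
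$(q,p)\,Q(\eta)=0$.
\end{prop}

\begin{proof}
Substituting $\eta_1=\sigma(a_0q+a_1p)^2$ and $\eta_2=\sigma^2\delta^2$ gives
$(q,p)E(\eta)=\sigma\cdot(q,p)$. We also have $K_1^2-\lambda=\delta K$, since
the two sides have the same derivative and agree at $p=0$. Hence $(q,p)$ is a
left eigenvector of $\eta_1\mathrm{Id}-\lambda E(\eta)$ with eigenvalue
$\sigma\delta K$. The square of this eigenvalue is $\eta_0\eta_2$.
\end{proof}

For general $f$, the determinant of $Q$ is, up to a scalar, the quartic of
\cite[\S3]{HS}. Give $y_i$ weight $i$. The terms of lowest weight in $Q$ form
the diagonal matrix with entries
\[
y_0y_2-\kappa_0y_1^2\qquad\text{and}\qquad y_0y_2-\kappa_1y_1^2 .
\]
The curve passes through the null hypothesis twice, at $p=0$ and at $p=1$, and
these conics approximate its two branches. We now extend this picture to $k$
loci.

\section{Derivation of the Matrix of Quadrics}

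Throughout this section $f$ is regular. Let $N_d\subset\CC[p_1,\dots,p_k]$ be
the space of polynomials of degree at most $4d+1$ in each variable. The direct
sum $N=\bigoplus_{d\ge0}N_d$ is a graded $S$-module, in which
$y_\alpha:N_d\to N_{d+1}$ is multiplication by $\eta_\alpha$. The haplotype
frequencies
\[
h_b=\prod_{j=1}^kp_j^{b_j}q_j^{1-b_j},\qquad b\in\{0,1\}^k,
\]
form a basis of $N_0$. Repeated division by $\sigma_j$ in each variable shows
that the products $\sigma^\gamma h_b$ with $\gamma\in\mathbb N^k$ form a basis
of $\CC[p]$. Those with $\gamma\in\{0,\dots,2d\}^k$ form a basis of $N_d$. In
this basis, the coefficient of $\sigma^0h_b$ in a polynomial is its value at
the corner $b$.

A monomial $m=y_{\alpha^1}\cdots y_{\alpha^d}$ has \emph{multiweight}
$\gamma=\alpha^1+\cdots+\alpha^d$ and \emph{weight}
$|\gamma|=\gamma_1+\cdots+\gamma_k$. Let $\omega_b$ be the vector with entries
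$\omega_{b,\alpha}=K_\alpha(b)^2$. Then $m(\eta)$ is $\sigma^\gamma$ times a
polynomial whose value at $b$ is $m(\omega_b)\ne0$. Consequently
\begin{equation}\label{lead}
m(\eta)\,h_b=m(\omega_b)\,\sigma^\gamma h_b
+\bigl(\text{a combination of the }\sigma^{\gamma'}h_{b'}\in N_d
\text{ with }|\gamma'|>|\gamma|\bigr).
\end{equation}

\begin{lem}\label{basis}
For each $\gamma\in\{0,\dots,2d\}^k$ choose a monomial $m_\gamma$ of degree
$d$ and multiweight $\gamma$. Then the polynomials $m_\gamma(\eta)h_b$ form a
basis of $N_d$. For every $w$, those with $|\gamma|\ge w$ span the same space
as the $\sigma^\gamma h_b\in N_d$ with $|\gamma|\ge w$.
\end{lem}

\begin{proof}
Such monomials exist, since every integer from $0$ to $2d$ is a sum of $d$
elements of $\{0,1,2\}$. Order the pairs $(\gamma,b)$ by weight. By
(\ref{lead}), the transition matrix is triangular with nonzero diagonal.
\end{proof}

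For $d=2$ we choose $m_\gamma=y_{\lfloor\gamma/2\rfloor}\,
y_{\lceil\gamma/2\rceil}$, rounding coordinatewise, and we call these $5^k$
monomials \emph{standard}. Let $\pi:S^{2^k}\to N$ send the basis vector $e_b$
to $h_b\in N_0$. Take a nonstandard quadratic monomial $m$ of multiweight
$\gamma$, and a corner $b$. By (\ref{lead}) and Lemma~\ref{basis}, the kernel
of $\pi$ contains a unique element of the form
\begin{equation}\label{rel}
R_{m,b}=\Bigl(m-\frac{m(\omega_b)}{m_\gamma(\omega_b)}\,m_\gamma\Bigr)e_b
-\sum_{|\gamma'|>|\gamma|}\ \sum_{b'}a_{\gamma',b'}\,m_{\gamma'}\,e_{b'},
\qquad a_{\gamma',b'}\in\CC .
\end{equation}
Its coefficients are found by back substitution in a triangular system of size
$10^k$. Let $Q_f$ be the matrix whose columns are the $R_{m,b}$. Its entries
are quadratic forms, and its format is
\[
2^k\ \times\ 2^k\Bigl(\tbinom{3^k+1}{2}-5^k\Bigr).
\]
For $k=1$, uniqueness shows that $Q_f$ is the matrix of
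Proposition~\ref{one}. For $k=2$ it is a $4\times80$ matrix.

\begin{prop}\label{pres}
If $f$ is regular, then $\pi$ induces an isomorphism
$\operatorname{coker}Q_f\simeq N$.
\end{prop}

\begin{proof}
Write $N'=\operatorname{coker}Q_f$. The map $N'\to N$ is onto by
Lemma~\ref{basis}. It suffices to prove that
$\dim N'_d\le 2^k(2d+1)^k=\dim N_d$. Let $F_w\subset N'_d$ be spanned by the
classes of the $m\,e_b$, where $m$ has degree $d$ and weight at least $w$. We
claim that, if $m$ and $m'$ have degree $d$ and the same multiweight $\gamma$,
then
\begin{equation}\label{cong}
\frac{m\,e_b}{m(\omega_b)}\equiv\frac{m'\,e_b}{m'(\omega_b)}
\pmod{F_{|\gamma|+1}} .
\end{equation}

For $d\le1$ we have $m=m'$. For $d=2$ the claim follows from (\ref{rel}), by
comparing both monomials with $m_\gamma$. Multiplying by a monomial of degree
$d-2$, we obtain (\ref{cong}) whenever $m$ and $m'$ differ in only two
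factors.

In general, list the indices of the factors of $m$ and $m'$ as the rows of two
$d\times k$ matrices $A$ and $A'$. They have entries in $\{0,1,2\}$ and equal
column sums. If $A\neq A'$, there are a column $j$ and rows $r,s$ with
$A_{rj}>A'_{rj}$ and $A_{sj}<A'_{sj}$. Lower $A_{rj}$ by one and raise
$A_{sj}$ by one. This changes only two factors, preserves the multiweight, and
decreases the $\ell^1$-distance from $A$ to $A'$. Induction proves
(\ref{cong}).

Thus $F_w/F_{w+1}$ is spanned by one element for each pair $(\gamma,b)$ with
$\gamma\in\{0,\dots,2d\}^k$ and $|\gamma|=w$. Since $F_0=N'_d$ and $F_w=0$ for
$w>2dk$, summing over $w$ gives the bound.
\end{proof}

The exchange argument above is the familiar reason why Segre--Veronese
varieties are defined by quadrics; compare \cite[Chapter~14]{St}.

\section{Invariants of Degree $2^{k+1}$}

\begin{thm}\label{main}
Let $k\ge1$.
\begin{enumerate}
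\item[\rm(a)] If $f$ is regular, then $M_f$ has dimension $k$, and
\[
M_f=\{\,y\in\PP^{3^k-1}:\operatorname{rank}Q_f(y)<2^k\,\}.
\]
Hence $M_f$ is the common zero set of the maximal minors of $Q_f$, which are
forms of degree $2^{k+1}$.
\item[\rm(b)] If $f$ is separating, then $\phi_f$ is birational onto $M_f$,
and $M_f$ has degree $k!\,4^k$.
\item[\rm(c)] If $f$ is separating, then $M_f$ is not the common zero set of
forms of degree less than $2^{k+1}$. In fact, all invariants of lower degree
vanish at some point of the probability simplex that is not in $M_f$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Proposition~\ref{pres}, the matrix $Q_f$ drops rank exactly on the
support of $N$. As $N$ is finitely generated, its support is the zero set of
its annihilator. A form $G$ annihilates $N$ if and only if $G(\eta)=0$,
because $\CC[p]$ is a domain. So the annihilator is $I_f$ and the support is
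$M_f$. Its dimension is $k$, because $\dim N_d=(4d+2)^k$.

(b) By Lemma~\ref{basis} with $d=1$, the products $\eta_\alpha h_b$ span all
sections of $\mathcal O(5,\dots,5)$. So the $\eta_\alpha$ have no common zero
on $(\PP^1)^k$. Since $\mathcal O(4,\dots,4)$ is ample, $\phi_f$ is a finite
morphism for every regular $f$, and
\begin{equation}\label{product}
\deg\phi_f\cdot\deg M_f=k!\,4^k .
\end{equation}

For a nonzero form $G$, let $\init(G)$ be the sum of its terms of lowest
weight. Let $Y_b$ be the closure of the set of points
$(\omega_{b,\alpha}t^\alpha)_\alpha$ with $t\in\CC^k$. Up to a scaling of
coordinates, $Y_b$ is $(\PP^1)^k$ embedded by $\mathcal O(2,\dots,2)$. It has
dimension $k$ and degree $k!\,2^k$. The function
$y_0y_{2\epsilon}/y_\epsilon^2$ has the constant value $\kappa_b$ on $Y_b$, so
these varieties are distinct. Their union $Y$ has degree $k!\,4^k$.

At the corner $b$, the functions $\sigma_1,\dots,\sigma_k$ are local
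coordinates, and
\begin{equation}\label{taylor}
\eta_\alpha=\omega_{b,\alpha}\,\sigma^\alpha+\text{terms of higher order}.
\end{equation}
Let $G\in I_f$ be a nonzero form, and let $w$ be the weight of $\init(G)$. The
part of order $w$ of the identity $G(\eta)=0$ says that $\init(G)$ vanishes on
$Y_b$. This holds for every $b$. Now the initial forms of the elements of a
subspace of $S_d$ span a space of the same dimension. Hence
$\dim(I_f)_d\le\dim I(Y)_d$ for all $d$. Both $M_f$ and $Y$ have dimension
$k$, so comparing Hilbert polynomials gives $\deg M_f\ge k!\,4^k$. Together
with (\ref{product}) this proves (b).

(c) Let $\Pi$ be the plane on which all coordinates other than
$y_0,y_\epsilon,y_{2\epsilon}$ vanish. Let $G$ be an invariant whose
restriction $\bar G$ to $\Pi$ is nonzero. Fix a corner $b$ and set $p_j=b_j$
for all $j\ge2$. Then $\sigma_2=\cdots=\sigma_k=0$, so $\eta$ lies in $\Pi$.
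Therefore $\bar G(\eta_0,\eta_\epsilon,\eta_{2\epsilon})$ vanishes identically
in $p_1$. Expanding at $p_1=b_1$ by means of (\ref{taylor}), we find that
$\init(\bar G)$ vanishes on the irreducible conic
$y_0y_{2\epsilon}=\kappa_by_\epsilon^2$. The $\kappa_b$ are distinct, so
$\init(\bar G)$ is divisible by
\begin{equation}\label{conics}
\prod_{b\in\{0,1\}^k}\bigl(y_0y_{2\epsilon}-\kappa_b\,y_\epsilon^2\bigr).
\end{equation}
Thus $\deg G\ge2^{k+1}$. In other words, every invariant of lower degree
vanishes on all of $\Pi$.

Next consider the minor of $Q_f$ whose columns are the $R_{m,b}$ with
$m=y_0y_{2\epsilon}$. By (\ref{rel}), its initial form is (\ref{conics}), up
to sign. So this invariant does not vanish identically on $\Pi$, and
$\Pi\not\subset M_f$. The points of $\Pi$ with nonnegative real
$y$-coordinates are Zariski dense in $\Pi$, so one of them is outside $M_f$.
Since $T$ has nonnegative entries, that point lies in the probability simplex.
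\end{proof}

The same matrix recovers the parameters. The principle that the corank of a
presentation matrix measures the fibers of a parametrization is well known;
see \cite{BBC}.

\begin{cor}\label{fibers}
Let $f$ be regular and $y\in M_f$. Then $2^k-\operatorname{rank}Q_f(y)$ is the
length of the fiber $\phi_f^{-1}(y)$. If it equals one, then the left kernel
of $Q_f(y)$ is spanned by the vector $(h_b)$ evaluated at the unique preimage.
If $f$ is separating, then the singular locus of $M_f$ is the set where
$\operatorname{rank}Q_f\le2^k-2$.
\end{cor}

\begin{proof}
The sheaf associated with $N$ is $(\phi_f)_*\mathcal O(1,\dots,1)$. Since
$\phi_f$ is finite, the fiber of this sheaf at $y$ is the space of sections of
a line bundle on the finite scheme $\phi_f^{-1}(y)$. By
Proposition~\ref{pres}, it is also the cokernel of $Q_f(y)$. This proves the
first claim. The second follows from $\pi(R_{m,b})=0$.

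If $f$ is separating, then $\phi_f$ is the normalization of $M_f$, so it is an
isomorphism over the smooth locus. Conversely, if the fiber over $y$ has
length one, then $\mathcal O_{M_f}\to(\phi_f)_*\mathcal O$ is onto at $y$ by
Nakayama's lemma. So $\phi_f$ is an isomorphism near $y$, and $y$ is a smooth
point.
\end{proof}

\section{Special Characteristics}

Dominant, recessive and additive models have vanishing contrasts. The study of
the two-locus surfaces built from them was proposed in \cite[\S6]{HS}. We
first extend (\ref{product}) to all nonzero $f$.

A \emph{type} is a vector $c\in\{0,1,\infty,*\}^k$. Let $n_*(c)$ and
$n_\infty(c)$ count its entries $*$ and $\infty$, and let
$J(c)=\{j:c_j\neq*\}$. Expand the prevalence $K$ in the products
\[
\prod_{c_j=0}p_j^{\beta_j}\prod_{c_j=1}q_j^{\beta_j}
\prod_{c_j=\infty}p_j^{2-\beta_j},\qquad\beta\in\{0,1,2\}^{J(c)},
\]
with coefficients that are polynomials in the remaining variables. Let
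$\mathcal A_c$ be the set of those $\beta$ that occur, and put
\[
v_c=\operatorname{vol}\Bigl(\bigl(\operatorname{conv}\mathcal A_c
+\mathbb R_{\ge0}^{J(c)}\bigr)\cap[0,2]^{J(c)}\Bigr),
\]
with $v_c=1$ if $J(c)$ is empty. Volume formulas for maps with monomial base
schemes are due to Aluffi \cite{Al1,Al2}. Our observation is that the linkage
model gives such a map after square roots are taken. We include a direct
proof.

\begin{thm}\label{degree}
For every $f\neq0$,
\[
\deg\phi_f\cdot\deg M_f=k!\sum_c(-4)^{n_*(c)}\,2^{n_\infty(c)}\,v_c ,
\]
where the left side is read as $0$ if $\dim M_f<k$.
\end{thm}

\begin{proof}
Let $C$ be the conic $s^2=pq$, a double cover of $\PP^1$. Mark its four points
over $p=0,1,\infty$; two of them lie over $\infty$. On $C^k$ the expressions
$u_\alpha=s^\alpha K_\alpha$ are sections of a line bundle $L$ of degree $4$
on each factor, and $u_\alpha^2=\eta_\alpha$. Let $\mathcal I$ be their base
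ideal. On the blow-up of $\mathcal I$, let $H$ be the pullback of the
hyperplane class under the map $u$. The cover $C^k\to(\PP^1)^k$ has degree
$2^k$, so $(2H)^k=2^k\deg\phi_f\cdot\deg M_f$. By asymptotic Riemann--Roch,
\begin{equation}\label{chi}
\chi(\mathcal I^rL^r)=\chi(rH)
=\deg\phi_f\cdot\deg M_f\cdot\frac{r^k}{k!}+O(r^{k-1})
\qquad(r\gg0).
\end{equation}

We determine $\mathcal I$. A point of $C^k$ has the type $c$ with $c_j=p_j$ if
its $j$th coordinate is marked, and $c_j=*$ otherwise. Normalize $p_j+q_j=1$.
Take the local coordinate $\tau_j=s_j$ if $c_j\in\{0,1\}$, and $\tau_j=1/s_j$
if $c_j=\infty$. Then $\prod_{c_j=\infty}s_j^2$ generates $L$ locally. By
Taylor's formula, the $u_\alpha$ are, up to nonzero constants, the
coefficients of $K(p_1+s_1x_1,\dots,p_k+s_kx_k)$ as a polynomial in $x$. In
the four cases $c_j=0,1,\infty,*$ we have, respectively,
\[
\begin{array}{ll}
(p+sx)^\beta=\tau^\beta(x+p/s)^\beta,&
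(q-sx)^\beta=\tau^\beta(q/s-x)^\beta,\\[3pt]
(p+sx)^{2-\beta}=s^2\tau^\beta(x+p/s)^{2-\beta},\quad&
(p+sx)^\beta=s^\beta(x+p/s)^\beta .
\end{array}
\]
Each fraction is regular at the point in question, and in the last case $s$ is
a unit. In each case the three powers of the linear polynomial on the right
form a basis, over the local ring, of the polynomials of degree at most two in
$x$. A change of basis does not alter the ideal of coefficients. So
$\mathcal I$ is locally generated by the monomials $\tau^\beta$ with
$\beta\in\mathcal A_c$.

On each factor $C$, filter the line bundle of degree $4r$ by raising the order
of vanishing at the marked points, one step at a time, until it is $2r$ at all
four. The graded pieces are $8r$ skyscrapers of length one, and a line bundle
of Euler characteristic $1-4r$. Give $L^r$ the lexicographic product of these
filtrations. A graded piece is specified by a type $c$, one of
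$2^{n_\infty(c)}$ choices of points over $\infty$, and an exponent
$\nu\in\{0,\dots,2r-1\}^{J(c)}$. Its Euler characteristic is
$(1-4r)^{n_*(c)}$.

Intersect this filtration with $\mathcal I^rL^r$. All subsheaves involved are
locally generated by monomials. Consider a point of type $c'$ in the support
of the piece above. The monomials of the piece have exponent $\nu_j$ for
$j\in J(c)$, and exponent at least $2r$ for $j\in J(c')\setminus J(c)$. The
generators of $\mathcal I^r$ have exponents at most $2r$, and
$\mathcal A_{c'}$ projects onto $\mathcal A_c$. Hence the whole piece survives
if $\nu$ dominates a sum of $r$ elements of $\mathcal A_c$, and none of it
survives otherwise.

Every point of $r\operatorname{conv}\mathcal A_c$ is within a bounded distance
of such a sum, as one sees by rounding the coefficients of a convex
combination. So the number of surviving $\nu$ is
$v_cr^{|J(c)|}+O(r^{|J(c)|-1})$. Adding the Euler characteristics and
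comparing with (\ref{chi}) gives the formula.
\end{proof}

One might hope that the bound $2^{k+1}$ persists for special $f$. This is far
from true. We use the following theorem of Alon and V\~u \cite{AV}: the
largest absolute value of an entry of the inverse of an invertible $n\times n$
matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.

\begin{prop}\label{wild}
For even $k\to\infty$, there are tables $f$ with entries in $[0,1]$ such that
every system of forms with zero set $M_f$ in $\PP^{3^k-1}$ contains a form of
degree at least $k^{(1/4+o(1))k}$.
\end{prop}

\begin{proof}
Let $k=2n$ with $n$ large, and let $w_1,\dots,w_n$ be the columns of an
extremal matrix. Some unit vector $w_{n+1}=\sum_{i=1}^n\mu_iw_i$ has
$\max|\mu_i|=n^{(1/2+o(1))n}$. Put $w_0=0$ and
$\beta_i=(w_i,\mathbf 1-w_i)\in\{0,1\}^k$ for $0\le i\le n+1$. These $n+2$
vectors are distinct, each has $n$ ones, and they satisfy exactly one linear
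relation up to scaling. Write it as a primitive integer vector $a=a^+-a^-$.
The monomials $x_i=p^{\beta_i}$ then parametrize a hypersurface
$Z\subset\PP^{n+1}$ whose ideal is generated by $B=x^{a^+}-x^{a^-}$. Since
$a_i=-a_{n+1}\mu_i$ for $1\le i\le n$ and $a_{n+1}\ne0$, we have
$\deg B\ge\max|\mu_i|$.

For a genotype $g\in\{0,1,2\}^k$ let
$f_g=\frac1{n+2}\sum_i(g/2)^{\beta_i}$. Then $K=\frac1{n+2}\sum_ip^{\beta_i}$,
and $p^\alpha K_\alpha$ equals the linear form
\[
\ell_\alpha(x)=\frac{2^{-|\alpha|}}{n+2}\sum_{\beta_i\ge\alpha}x_i .
\]
So $\eta_\alpha=(q/p)^\alpha\ell_\alpha(x)^2$. Replace $p$ by $tp$ and let
$t\to\infty$. We find that the quadratic map
$\rho(x)=\bigl((-1)^{|\alpha|}\ell_\alpha(x)^2\bigr)_\alpha$ sends $Z$ into
$M_f$. If an invariant $G$ has degree less than $\frac12\deg B$, then
$G\circ\rho$ vanishes on $Z$ and has degree less than $\deg B$. Hence $G$
vanishes on all of $\rho(\PP^{n+1})$.

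On the other hand, $\eta_{\beta_i}$ is $\sigma^{\beta_i}$ times a constant
independent of $i$. So $B(y_{\beta_0},\dots,y_{\beta_{n+1}})$ is an invariant.
Its pullback under $\rho$ is a nonzero multiple of
$B(x_0^2,\dots,x_{n+1}^2)$. Therefore $\rho(\PP^{n+1})\not\subset M_f$, and an
invariant of degree at least $\frac12\deg B\ge k^{(1/4+o(1))k}$ is needed.
\end{proof}

\section{Examples and Statistical Perspectives}

The hypotheses of Theorem~\ref{main} can be checked by hand. Here are the
characteristics used in the experiments of \cite[\S6]{HS}, and their $25$
contrasts in the order (\ref{five}):
\[
f=\begin{pmatrix}32&21&48\\14&27&39\\36&19&22\end{pmatrix},\qquad
\begin{pmatrix}
32&48&-11&27&38\\
36&22&-17&3&20\\
-18&-9&24&-15&-39\\
22&-17&-30&-9&21\\
40&-8&-54&6&60
\end{pmatrix}.
\]
The four numbers $\kappa_b$ are the squares of $320/81$, $360/121$, $128/27$
and $176/289$. So $f$ is separating. This surface of degree $32$ is cut out by
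octics, and no lower degree suffices.

Next we apply Theorem~\ref{degree} to three of the special two-locus models of
\cite[\S6]{HS}. In each of them $v_c=2$ for all types with one star, so the
formula reads $32-2\sum_c2^{n_\infty(c)}(4-v_c)$, summed over the nine types
without stars.
\begin{center}\small
\begin{tabular}{lllc}
model&$K$&nonzero values of $4-v_c$&degree\\\hline
additive, recessive&$(p_1^2+p_2^2)/2$&$2$ at $00$ and $\infty\infty$&$12$\\
heterogeneous, dominant&$1-q_1^2q_2^2$&$\frac12$ at $00$; $2$ at $1\infty$,
$\infty1$&$15$\\
heterogeneous, recessive&$p_1^2+p_2^2-p_1^2p_2^2$&$2$ at $00$; $1$ at
$1\infty$, $\infty1$&$20$
\end{tabular}
\end{center}
The ratio $p_1/q_1$ equals $\eta_{10}/\eta_{20}$, $\eta_{22}/\eta_{12}$ and
$\eta_{12}/\eta_{22}$, respectively, and $p_2/q_2$ is recovered symmetrically.
So $\deg\phi_f=1$, and the last column is the degree of the surface itself.

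In practice, sharing is observed at markers. For fixed recombination fractions
below $1/2$, the passage from genes to markers is an invertible linear change
of coordinates, given at each locus by the matrix $\Psi$ of \cite[\S3]{HS}.
Our results on the projective variety therefore apply to marker data as well.

For known regular characteristics, the smallest singular value of $Q_f(y)$
vanishes exactly on $M_f$. This suggests it as a measure of fit, and
Corollary~\ref{fibers} suggests estimating the haplotype frequencies from the
corresponding singular vector. We have not studied the sampling distribution
of either. On the algebraic side, Theorem~\ref{main} is set-theoretic. For
general $f$ it shows that $I_f$ needs a generator of degree at least
$2^{k+1}$. We do not know whether generators of degree at most $2^{k+1}$
suffice when $k\ge2$.

\end{document}
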